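\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inn}{in}

\title{Time Reversal and Statistical Equivalence\\ of Infinite Staged Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize statistical equivalence for staged trees that may be infinite and may repeat a stage along a path. We assume that there are finitely many stages and that the process stops almost surely for a set of parameters of positive measure. Two such trees represent the same model if and only if their parametrizations are the forward and the backward parametrization of one finite Markov chain. Among trees of smallest dimension, one generic distribution already determines this equivalence class. The change of parametrization factors into resizes and time reversals of strongly $2$-connected graphs. These reversals occur only in infinite trees and cannot be replaced by moves that change a bounded number of stages. For dynamic chain event graphs whose sink is reachable from every position, equivalence is decidable and the reduced parametrizations of a model can be listed with polynomial delay.

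\medskip\noindent
\emph{Keywords:} Algebraic Statistics; Causal Discovery; Dynamic Chain Event Graphs; Staged Trees; Time Reversal.
\end{abstract}

\section{Introduction}

A \emph{staged tree} describes an experiment in which finitely many dice of unknown bias, the \emph{stages}, are rolled in an order that depends on the earlier outcomes~\cite{SA}. Finite staged trees include the discrete Bayesian networks (BNs). Once the number of rolls is unbounded, the same definition includes stopped Markov chains, sequential sampling plans, branching processes with bounded offspring and the \emph{dynamic chain event graphs (DCEGs)} used for longitudinal data~\cite{DCEG,CS,ShS}.

Two staged trees are \emph{statistically equivalent} if they define the same family of distributions. Observational data cannot separate such trees, although they may predict different effects of an intervention. G\"orgen and Smith~\cite{GS} began the study of these classes with three aims: to avoid redundant model search, to assign coherent priors, and to find out which causal conclusions data can support. They described equivalence through an \emph{interpolating polynomial} and two operators, the \emph{swap} and the \emph{resize}, which play the part that covered arc reversals play for BNs~\cite{Chickering}. Their trees are finite and \emph{square-free}, so no die is rolled twice. Later work gave algorithms~\cite{GBRS}, a score-equivalent prior~\cite{HSS} and graphical criteria for subclasses~\cite{DS,LV}. The most general criterion we know is that of Duarte, Marigliano and Sturmfels~\cite[Corollary~16]{DMS}, which builds on~\cite{Huh}: two finite staged trees are equivalent exactly when their maximum likelihood estimators have the same minimal Horn pair. We know of no characterization for infinite trees.

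Infinite trees have an evident further source of equivalence. The excursions of a Markov chain can be generated forwards or backwards, and both descriptions have freely varying transition probabilities. So any extension of the theory has to account for time reversal. We show that time reversal accounts for everything.

Our results concern \emph{proper} trees: those with finitely many stages that stop almost surely for a set of parameters of positive measure. The whole path is observed. No bound on the memory or on the expected length of the process is required. Theorem~\ref{thm:main} states that two proper trees are equivalent if and only if their labels can be placed on the edges of a finite directed graph, possibly with auxiliary edges, in the following way. The edge counts of every outcome form a circulation, the stages of one tree are the sets of edges leaving a vertex, and the stages of the other are the sets of edges entering a vertex. The conclusion already follows if the second tree has no more parameters than the first and fits one generic distribution of it.

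The proof has two parts. First, a dimension count for the Hessian of the maximized log-likelihood shows that equivalent trees have the same \emph{signature}. This is a formal sum of counts, analogous to the standard imset of a BN~\cite{Studeny}. Second, whenever the counts of a proper tree form a circulation, the backward parametrization is realized by another staged tree, however the original tree interleaves its rolls. Here we use the stacks of Diaconis and Fulton~\cite{DF} and Wilson~\cite{Wilson}.

Theorem~\ref{thm:moves} factors every such change of parametrization into resizes and reversals of strongly $2$-connected graphs. Finite trees admit no reversal of the second kind, which explains why local operators suffice for them. For DCEGs no local operators can suffice (Proposition~\ref{prop:nonlocal}). The moves available at a given parametrization can nevertheless be found in polynomial time (Theorem~\ref{thm:list}).

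The reversal of a single Markov chain is classical~\cite{Kelly}. Forward and backward finite-state descriptions of a single process are compared in~\cite{Ellison}, and reversals of parts of a chain describe what its occupation law leaves undetermined~\cite{Pemmasani}. Our question differs from these in that it concerns whole parametric families, and no Markov structure is assumed at the outset.

Section~\ref{sect:trees} defines the models and Section~\ref{sect:char} proves the characterization. Section~\ref{sect:class} gives the algorithm and applies it to a three-state care process. Section~\ref{sect:disc} discusses the limits of the results.

\section{Infinite Staged Tree Models}\label{sect:trees}

We separate a tree from the monomials that it defines. Throughout, $\Omega$ is a finite or countably infinite set of \emph{atoms}. A \emph{count} is a function $\Omega\to\{0,1,2,\dots\}$ that is not identically zero.

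\begin{mydef}[Parametrization]
A \emph{parametrization} $\Sigma$ consists of a finite set $L$ of \emph{labels}, a partition of $L$ into \emph{stages} of at least two labels each, and a count $a_\ell$ for every $\ell\in L$. We identify parametrizations that differ only in the names of their labels. For $P\subseteq L$ we put $a_P=\sum_{\ell\in P}a_\ell$, and we call $a_s$ the \emph{total} of the stage $s$.
\end{mydef}

Let $\Theta_\Sigma$ be the set of positive vectors $\theta\in\R^L$ that sum to one on every stage. Its dimension is $\dim\Sigma=\sum_s(|s|-1)$. Put
\begin{equation}\label{eq:monomial}
p_\theta(\omega)=\prod_{\ell\in L}\theta_\ell^{\,a_\ell(\omega)}.
\end{equation}
We call $\theta$ \emph{terminating} if $\sum_\omega p_\theta(\omega)=1$. The \emph{model} of $\Sigma$ is $\M_\Sigma=\{p_\theta\mid\theta\text{ terminating}\}$. We call $\theta$ \emph{generic} if its coordinates, with one omitted from each stage, are algebraically independent over $\Q$. Almost every $\theta$ is generic.

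\begin{mydef}[Staged tree]
Fix a nonempty finite set of labels, partitioned into stages of at least two labels each. A \emph{staged tree} $\T$ is a rooted tree, possibly infinite, in which the edges leaving any vertex other than a leaf are labelled bijectively by one stage. We require that every stage is used and that every vertex lies on a path from the root to a leaf. The leaves are identified with $\Omega$.

The parametrization of $\T$ is given by letting $a_\ell(\omega)$ be the number of edges labelled $\ell$ on the path to $\omega$. The model and the dimension of $\T$ are those of its parametrization. The tree is \emph{proper} if the terminating parameters have positive Lebesgue measure. Two staged trees on $\Omega$ are \emph{statistically equivalent} if their models are equal.
\end{mydef}

Thus $\theta$ is terminating when the random walk down the tree almost surely reaches a leaf. Finite trees are proper. A tree is square-free if all its totals are at most one.

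\begin{ex}\label{ex:dceg}
In this paper a \emph{DCEG} is a finite directed multigraph with a root and a distinct sink. The sink has no outgoing edges, the edges leaving any other vertex (a \emph{position}) are labelled bijectively by a stage, and every position lies on a walk from the root to the sink. The walks from the root form a staged tree. Every parameter is terminating, so this tree is proper.

A multitype branching process with finitely many types and offspring patterns also gives a staged tree: reveal the offspring of one individual at a time, with one stage per type. If every type can die childless, an open set of parameters is subcritical and the tree is proper.
\end{ex}

\begin{ex}\label{ex:improper}
Toss two coins in rounds, and stop after the first round at which they have shown equally many heads in total. This happens almost surely only if the two biases agree. So this tree is not proper. It has dimension two, but its model equals that of the proper one-dimensional tree in which a single coin is used throughout. Properness excludes constraints that are imposed in this way.
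\end{ex}

\begin{mydef}[Signature]
The \emph{signature} of a parametrization is
\[
\sigma(\Sigma)=\sum_{\ell\in L}[a_\ell]-\sum_{s}[a_s],
\]
an element of the free abelian group with one generator $[a]$ for each count $a$.
\end{mydef}

For finite trees the terms of $\sigma$ are the rows of the Horn matrix of~\cite{DMS}. A minimal Horn pair adds proportional rows together and adjusts a vector of coefficients. In the signature, only equal counts are combined.

\begin{mydef}[Resize]
Let $s$ be a stage and let $P\subset s$ with $2\le|P|<|s|$. A \emph{split} replaces $s$ by the two stages $P$ and $(s\setminus P)\cup\{*\}$, where the new label $*$ has count $a_P$. Its inverse is a \emph{merge}: if $\ell\in s$ and $a_\ell=a_t$ for a stage $t$, then $s$ and $t$ are replaced by $(s\setminus\{\ell\})\cup t$. Splits and merges are called \emph{resizes}. A parametrization is \emph{reduced} if no merge applies.
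\end{mydef}

On a tree, a split expands every vertex of stage $s$ into two levels, as in~\cite{GS}. Resizes preserve the signature, and every parametrization becomes reduced after finitely many merges. Nothing cancels in the signature of a reduced parametrization. So two reduced parametrizations have equal signatures exactly when they have the same multiset of label counts and the same multiset of totals.

An intervention on a stage replaces the probability vector of that stage in~\eqref{eq:monomial}. Its effect depends only on the parametrization, and so parametrizations are the objects that we classify. The trees that share one are described as follows.

\begin{rem}\label{rem:fibre}
Let $\Sigma$ be the parametrization of a proper tree. Its \emph{interpolating series} is the formal power series $c=\sum_\omega p_\theta(\omega)$. The coefficients are finite because a terminating parameter exists. Given a tree with parametrization $\Sigma$, let $q_s$ be the sum of the monomials of the paths that end at a vertex of stage $s$. Counting vertices once by their parents and once by their own type gives
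\begin{equation}\label{eq:fibre}
1+\sum_s\Bigl(\sum_{\ell\in s}\theta_\ell\Bigr)q_s=c+\sum_s q_s .
\end{equation}
Conversely, take series $q_s$ with nonnegative integer coefficients that solve~\eqref{eq:fibre}, and build a tree level by level. The left side counts the vertices with a given monomial that have been created. The right side prescribes how many become leaves and how many are assigned to each stage. The leaves have total mass one under a terminating parameter, so every vertex leads to a leaf. This construction yields exactly the trees with parametrization $\Sigma$. For one stage it is the criterion for commutatively prefix codes~\cite{BPR}.
\end{rem}

\section{A Characterization of Equivalence by Time Reversal}\label{sect:char}

We first define the reversal operator and show that it turns a proper staged tree into an equivalent one. We then prove that it produces every equivalence, and finally decompose it into elementary steps.

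\subsection{Circulations and the Reversal Operator}

Directed graphs may have loops and parallel edges. An edge $e$ has tail $e^-$ and head $e^+$. The sets of edges with tail $v$ and with head $v$ are $\out(v)$ and $\inn(v)$. An \emph{excursion at $v$} is a nonempty walk from $v$ to $v$ that does not visit $v$ in between.

\begin{mydef}[Reversal]
A \emph{circulation graph} is a finite directed graph $D$ without isolated vertices, with a count $a_e$ on every edge, such that
\begin{equation}\label{eq:kirchhoff}
a_{\out(v)}=a_{\inn(v)}\qquad\text{for every vertex }v .
\end{equation}
The stages of its \emph{forward parametrization} $D^+$ are the sets $\out(v)$ with at least two edges. The stages of its \emph{backward parametrization} $D^-$ are the sets $\inn(v)$ with at least two edges. The passage from $D^+$ to $D^-$ is called a \emph{reversal}.
\end{mydef}

A stage that is to be left unchanged is represented by a vertex that carries only loops. The graph $D$ is different from the graph of a DCEG. Its vertices stand for stages, and consecutive labels along a path of the tree need not form a walk in $D$.

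\begin{ex}
Suppose that $\ell\in s$ and $a_\ell=a_t$. Draw $\ell$ from $s$ to $t$, the labels of $t$ from $t$ to $s$, and the other labels of $s$ as loops. The reversal of this graph is the merge of $s$ and $t$.

Next, the tree $\theta_1+(\theta_2+\theta_3)(\theta_4+\theta_5)$ has stages $s=\{1,2,3\}$ and $t=\{4,5\}$. Draw $1$ as a loop, $2$ and $3$ from $s$ to $t$, and $4$ and $5$ from $t$ to $s$. The backward stages are $\{1,4,5\}$ and $\{2,3\}$. This is the change of stages made by the swap in~\cite[Figure~2]{GS}.
\end{ex}

\begin{prop}\label{prop:reversal}
Let $D$ be a circulation graph. If $D^+$ is the parametrization of a proper staged tree $\T$, then $D^-$ is the parametrization of a proper staged tree that is statistically equivalent to $\T$.
\end{prop}

\begin{proof}
\emph{The models agree.} Summing the counts over finitely many suitable atoms gives a circulation that is positive on every edge. Hence every component of $D$ is strongly connected. Extend $\theta\in\Theta_{D^+}$ by putting $\theta_e=1$ whenever $e$ is the only edge leaving its tail. This defines a Markov chain on $D$. Let $\pi$ be its stationary distribution on each component, and put
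\[
\eta_e=\pi(e^-)\,\theta_e/\pi(e^+).
\]
Then $\eta$ sums to one on every set $\inn(v)$, so it is a parameter for $D^-$. The map $\theta\mapsto\eta$ is a diffeomorphism, with inverse given by the same construction on the opposite graph. By~\eqref{eq:kirchhoff} the factors $\pi(v)$ cancel from $\prod_e\eta_e^{a_e(\omega)}$, which therefore equals $p_\theta(\omega)$. So terminating parameters correspond and the models are equal. It remains to find a tree with parametrization $D^-$.

\emph{Records.} A \emph{record} $x$ assigns to each vertex $v$ of $D$ a finite word $x_v$ in the alphabet $\out(v)$. Write $x\preceq y$ if $x_v$ is a prefix of $y_v$ for all $v$. Call $x$ \emph{balanced} if its edge multiplicities form a circulation. Each atom $\omega$ has a balanced record $r(\omega)$. If $\out(v)$ is a stage, then $r_v(\omega)$ lists the labels of that stage in the order in which they occur on the path to $\omega$. If $\out(v)=\{e\}$, it consists of $a_e(\omega)$ copies of $e$. Put $\Omega(x)=\{\omega\mid x\preceq r(\omega)\}$. We need two facts.

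\begin{enumerate}[(a)]
\item \emph{If $\Omega(x)\neq\emptyset$, then either $\Omega(x)=\{\omega\}$ and $x=r(\omega)$, or there is a vertex $v=v(x)$ such that $r_v(\omega)$ is longer than $x_v$ for all $\omega\in\Omega(x)$.}

Walk down $\T$, reading the next unused letter of $x_v$ at each vertex of stage $\out(v)$. The path to any $\omega\in\Omega(x)$ begins with this walk. If the walk halts because a word $x_v$ is exhausted, take that $v$. Otherwise it reaches a leaf $\omega$, and $\Omega(x)=\{\omega\}$. Then either $x=r(\omega)$ or some word of $r(\omega)$ is longer than that of $x$.

\item \emph{If $x$ is balanced, $\omega\in\Omega(x)$ and $r_v(\omega)$ is longer than $x_v$, then $x\gamma\preceq r(\omega)$ for some excursion $\gamma$ at $v$.} Here $x\gamma$ is obtained by appending each edge of $\gamma$, in order, to the word of its tail.

The letters of $r(\omega)$ beyond $x$ form a finite circulation. Start at $v$ and always leave the current vertex along its first unused letter beyond $x$. On arrival at $w\ne v$, more of these edges into $w$ than out of $w$ have been used, so the walk can continue. It must therefore return to $v$.
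\end{enumerate}

\emph{The backward tree.} Consider the following procedure, started from the empty record $x$. Stop if $\Omega(x)=\emptyset$ or if the first case of~(a) holds. Otherwise put $v=v(x)$ and play one round. Draw an edge from $\inn(v)$ and move to its tail $w$, then draw an edge from $\inn(w)$, and continue until $v$ is reached again. Read in the opposite order, the edges drawn form an excursion $\gamma$ at $v$. Replace $x$ by the balanced record $x\gamma$ and repeat.

The possible sequences of draws form a rooted tree, in which some vertices may have only one child. Fix $\omega\in\Omega$. By~(b) there is a run whose records all satisfy $x\preceq r(\omega)$. These records grow strictly, so the run stops, and it does so with $x=r(\omega)$ and $\Omega(x)=\{\omega\}$. Distinct atoms thus give distinct leaves, and the path to the leaf of $\omega$ uses each edge $e$ exactly $a_e(\omega)$ times.

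Now draw the edges according to a terminating $\eta$. The leaves just found have total probability one, while every vertex of the tree is visited with positive probability. So every vertex leads to one of these leaves, and there are no other leaves. Contracting the edges that leave vertices with one child gives a staged tree with parametrization $D^-$.
\end{proof}

\subsection{Statistical Equivalence and the Signature}

We now recover the signature from one generic distribution. The first lemma takes the place of Wald's identity when expected counts are infinite.

\begin{lem}\label{lem:wald}
Let $\theta$ be a terminating parameter of a staged tree. For finite $F\subseteq\Omega$ put $u_F(a)=\sum_{\omega\in F}p_\theta(\omega)a(\omega)$. If the label $\ell$ belongs to the stage $s$, then $u_F(a_\ell)/u_F(a_s)\to\theta_\ell$ as $F$ increases to $\Omega$.
\end{lem}

\begin{proof}
Summing over the vertices of stage $s$ gives $\E a_\ell=\theta_\ell\,\E a_s$. If $\E a_s<\infty$, the claim follows by monotone convergence.

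Suppose that $\E a_s=\infty$. Generate the path from independent sequences of independent labels, one sequence for each stage. Let $N_k$ count the occurrences of $\ell$ among the first $k$ terms of the sequence for $s$, so that $a_\ell=N_{a_s}$. For $\varepsilon>0$ put $Z=\sup_{k\ge0}(|N_k-\theta_\ell k|-\varepsilon k)\ge 0$. Hoeffding's inequality gives $\Pr(Z>z)\le2e^{-4\varepsilon z}\sum_{k\ge1}e^{-2\varepsilon^2k}$ for $z\geq0$, so $\E Z<\infty$. Moreover
\[
|u_F(a_\ell)-\theta_\ell\,u_F(a_s)|\le\varepsilon\,u_F(a_s)+\E Z .
\]
Divide by $u_F(a_s)$, which tends to infinity, and then let $\varepsilon\to0$.
\end{proof}

Given two parametrizations $\Sigma$ and $\Sigma'$, let $V\subseteq\R^\Omega$ be the finite-dimensional space spanned by the counts of both. We write $p'_\eta$ for the monomials~\eqref{eq:monomial} of $\Sigma'$. If $u\in V^*$ is positive on the counts of a stage $s$, define a symmetric linear map $H_s(u):V^*\to V$ by
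\begin{equation}\label{eq:hessian}
H_s(u)=\sum_{\ell\in s}\frac{a_\ell\otimes a_\ell}{u(a_\ell)}-\frac{a_s\otimes a_s}{u(a_s)},
\qquad\text{where }(a\otimes a)z=z(a)\,a .
\end{equation}
When $u$ is summation over a sample, this is the contribution of $s$ to the Hessian of the maximized log-likelihood as a function of the data.

\begin{lem}\label{lem:hessian}
Let $\Sigma$ be the parametrization of a staged tree, let $d=\dim\Sigma$, and let $\theta^*$ be generic and terminating. Let $\Sigma'$ be any parametrization with $p_{\theta^*}\in\M_{\Sigma'}$. Then $\dim\Sigma'\ge d$. If $\dim\Sigma'=d$, there is a nonempty open set $U\subseteq V^*$ such that every $u\in U$ is positive on all counts of $\Sigma$ and $\Sigma'$, and
\begin{equation}\label{eq:equalhessian}
\sum_{s\in\Sigma}H_s(u)=\sum_{t\in\Sigma'}H_t(u),\qquad\text{with both sides of rank }d .
\end{equation}
\end{lem}

\begin{proof}
Let $U_0$ be the set of $u\in V^*$ that are positive on the counts of $\Sigma$. Define $\hat\theta:U_0\to\Theta_\Sigma$ by $\hat\theta_\ell(u)=u(a_\ell)/u(a_s)$ for $\ell\in s$.

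Choose a finite set $F_0\subseteq\Omega$ such that restriction to $F_0$ is injective on $V$. Every $u\in V^*$ is a linear combination of evaluations at points of $F_0$. Since $\log p_\theta$ and $\log p'_\eta$ lie in $V$, the equality $p_\theta=p'_\eta$ holds as soon as it holds on $F_0$. By the Tarski--Seidenberg theorem, the two sets
\[
\hat\theta(U_0)\qquad\text{and}\qquad\{\theta\in\Theta_\Sigma\mid p_\theta=p'_\eta\text{ for some }\eta\in\Theta_{\Sigma'}\}
\]
are defined by finitely many sign conditions on polynomials over $\Q$ in the free coordinates. No nonzero polynomial of this kind vanishes at $\theta^*$, so membership in either set is constant near $\theta^*$. The point $\theta^*$ lies in the closure of the first set by Lemma~\ref{lem:wald}, and in the second set by assumption. Both sets therefore contain a neighbourhood of $\theta^*$.

A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is smooth on a dense open subset~\cite{BCR}. So there are a nonempty open set $O\subseteq\hat\theta(U_0)$ and a smooth map $g:O\to\Theta_{\Sigma'}$ with $p_\theta=p'_{g(\theta)}$. By Sard's theorem, $\hat\theta$ is a submersion at some $u_0$ with $\hat\theta(u_0)\in O$.

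The derivative of the map
\begin{equation}\label{eq:logmle}
u\mapsto\log p_{\hat\theta(u)}=\sum_\ell a_\ell\log u(a_\ell)-\sum_s a_s\log u(a_s)
\end{equation}
is $H(u)=\sum_{s\in\Sigma}H_s(u)$. For $z\in V^*$ we have
\[
z\bigl(H(u)z\bigr)=\sum_s\sum_{\ell\in s}u(a_\ell)\Bigl(\frac{z(a_\ell)}{u(a_\ell)}-\frac{z(a_s)}{u(a_s)}\Bigr)^2,
\]
and the expression in brackets is the derivative of $\log\hat\theta_\ell$ in the direction $z$. So $H(u)$ has the same kernel as the derivative of $\hat\theta$, and it has rank $d$ near $u_0$. The map~\eqref{eq:logmle} factors through $g\circ\hat\theta$. Hence $g$ has rank $d$ at $\hat\theta(u_0)$, and $\dim\Sigma'\ge d$.

Suppose that $\dim\Sigma'=d$. Then $g$ is a local diffeomorphism near $\hat\theta(u_0)$. The point $\hat\theta(u)$ maximizes $u(\log p_\theta)=\sum_\ell u(a_\ell)\log\theta_\ell$ over $\Theta_\Sigma$. So for $u$ near $u_0$, the point $\eta=g(\hat\theta(u))$ is a local maximum of $u(\log p'_\eta)$ on $\Theta_{\Sigma'}$. The Lagrange conditions give $u(a_\ell)=\eta_\ell\,u(a_t)$ for each stage $t$ of $\Sigma'$ and each $\ell\in t$. Also $u(a_t)\ge0$, since otherwise the objective would be strictly convex on the simplex of $t$.

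Let $U$ be a small neighbourhood of $u_0$ with the hyperplanes $u(a_t)=0$ removed. On $U$ all counts have positive values and $\eta_\ell=u(a_\ell)/u(a_t)$. So the map~\eqref{eq:logmle} agrees on $U$ with its analogue for $\Sigma'$. Differentiating gives~\eqref{eq:equalhessian}.
\end{proof}

Multiplying all counts of a stage by two has the same effect on the sum in~\eqref{eq:equalhessian} as duplicating the stage. So this sum alone cannot determine the signature. The next lemma, which is the main step, shows that it does so under the rank condition.

\begin{lem}\label{lem:rigid}
Let $\Sigma$ and $\Sigma'$ be parametrizations of dimension $d$ whose counts lie in a finite-dimensional space $V$. Suppose that~\eqref{eq:equalhessian} holds on a nonempty open set $U\subseteq V^*$ of functionals that are positive on all these counts. Then $\sigma(\Sigma)=\sigma(\Sigma')$.
\end{lem}

\begin{proof}
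For $u\in U$, the image of $H_s(u)$ lies in $W_s\cap\ker u$, where $W_s$ is the span of the counts of $s$. This intersection has dimension $\dim W_s-1\le|s|-1$. These upper bounds add up to $d$, which is the rank of the sum. Therefore:
\begin{itemize}
\item[$(*)$] The counts of each stage $s$ are linearly independent, $H_s(u)$ has rank $|s|-1$, and the image $I$ of $H=\sum_{s\in\Sigma}H_s(u)$ is the direct sum of the images of the $H_s(u)$.
\end{itemize}
The same holds for $\Sigma'$. In particular, no two of the $|s|+1$ vectors consisting of the counts and the total of one stage are proportional.

Fix $u_0\in U$. Let $B$ be the set of vectors $\bar a=a/u_0(a)$, where $a$ runs over all label counts and totals of $\Sigma$ and $\Sigma'$. For a stage $s$ of either parametrization, define
\[
r_s=\sum_{\ell\in s}u_0(a_\ell)\,\delta_{\bar a_\ell}-u_0(a_s)\,\delta_{\bar a_s}\in\R^B ,
\]
where the $\delta_b$ are the unit vectors. The support of $r_s$ has $|s|+1$ elements, and
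\begin{equation}\label{eq:relation}
\sum_{b\in B}r_s(b)\,b=0,\qquad H_s(u)=\sum_{b\in B}r_s(b)\,\frac{b\otimes b}{u(b)} .
\end{equation}
Thus $u_0(H_s(u)u_0)=\sum_br_s(b)/u(b)$. The rational functions $u\mapsto1/u(b)$ have distinct hyperplanes of poles, so they are linearly independent on $U$. Hence~\eqref{eq:equalhessian} gives
\begin{equation}\label{eq:sumr}
\sum_{s\in\Sigma}r_s=\sum_{t\in\Sigma'}r_t .
\end{equation}

Let $n$ be the number of stages of $\Sigma$ plus the number of stages of $\Sigma'$. We use induction on $n$, the case $n=0$ being trivial. Consider the real solutions of
\begin{equation}\label{eq:alphabeta}
\sum_{s\in\Sigma}\alpha_sr_s=\sum_{t\in\Sigma'}\beta_tr_t .
\end{equation}
Call a solution \emph{constant} if all its $n$ entries are equal.

\emph{Case 1: there is a solution that is not constant.} Fix any $u\in U$. The symmetric map $H$ induces an isomorphism $V^*/I^\perp\to I$, and every $H_s(u)$ and $H_t(u)$ vanishes on $I^\perp$. So $\Pi_s=H_s(u)H^{-1}$ and $\Pi_t=H_t(u)H^{-1}$ are well-defined endomorphisms of $I$. The $\Pi_s$ sum to the identity and their images are independent by~$(*)$. They are therefore the projections of a direct sum decomposition of $I$, and so are the $\Pi_t$.

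By~\eqref{eq:relation} and~\eqref{eq:alphabeta} we have $\sum_s\alpha_s\Pi_s=\sum_t\beta_t\Pi_t$. The spectral projections of a diagonalizable operator are unique. So for every $\lambda\in\R$ and every $u\in U$,
\[
\sum_{s:\,\alpha_s=\lambda}H_s(u)=\sum_{t:\,\beta_t=\lambda}H_t(u).
\]
By~$(*)$, the rank of this map equals the dimension of each of the two collections of stages. Together they have fewer than $n$ stages, so they have equal signatures by induction. Summing over $\lambda$ proves the claim.

\emph{Case 2: all solutions are constant.} Then the $n$ vectors $r_s,r_t$ span a space of dimension $n-1$. By~\eqref{eq:relation} they are linear relations among the elements of $B$, so $\dim\operatorname{span}B\le|B|-n+1$. On the other hand, $\operatorname{span}B$ contains the image of $\sum_sH_s(u_0)$, which is a $d$-dimensional subspace of $\ker u_0$, and $B$ does not lie in $\ker u_0$. So $\dim\operatorname{span}B\ge d+1$, and
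\[
|B|\ge d+n .
\]
The sizes of the supports of the $n$ vectors add up to $\sum_s(|s|+1)+\sum_t(|t|+1)=2d+2n$. By~\eqref{eq:sumr}, every $b\in B$ lies in at least two of these supports. Hence every $b$ lies in exactly two.

If the two stages belong to the same parametrization, then~\eqref{eq:sumr} says that their coefficients at $b$ are opposite. So a label count equals a total, and the two terms cancel in the signature. If the stages belong to different parametrizations, their coefficients at $b$ are equal, and they contribute the same term to both signatures. This accounts for all terms, so $\sigma(\Sigma)=\sigma(\Sigma')$.
\end{proof}

We can now prove the characterization. Note that $\Sigma'$ is not assumed to come from a tree.

\begin{thm}\label{thm:main}
Let $\T$ be a proper staged tree with parametrization $\Sigma$, and let $\Sigma'$ be any parametrization on the same atoms. The following are equivalent.
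\begin{enumerate}[\upshape(i)]
\item $\Sigma'$ is the parametrization of a proper staged tree that is statistically equivalent to $\T$.
\item $\dim\Sigma'\le\dim\Sigma$, and $p_\theta\in\M_{\Sigma'}$ for some generic terminating $\theta\in\Theta_\Sigma$.
\item $\sigma(\Sigma')=\sigma(\Sigma)$.
\item There is a circulation graph $D$ with $D^+=\Sigma$ and $D^-=\Sigma'$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume~(i). Both trees have generic terminating parameters because they are proper. Lemma~\ref{lem:hessian}, with the roles of $\Sigma$ and $\Sigma'$ exchanged, gives $\dim\Sigma\ge\dim\Sigma'$. So~(ii) holds. Lemmas~\ref{lem:hessian} and~\ref{lem:rigid} show that~(ii) implies~(iii).

Assume~(iii). Take the label sets $L$ and $L'$ to be disjoint, and partition $L\cup L'$ in two ways. The first partition consists of the stages of $\Sigma$ and the singletons of $L'$. The second consists of the stages of $\Sigma'$ and the singletons of $L$. Condition~(iii) reads
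\[
\sum_{s\in\Sigma}[a_s]+\sum_{\ell\in L'}[a_\ell]=\sum_{t\in\Sigma'}[a_t]+\sum_{\ell\in L}[a_\ell].
\]
So the blocks of the two partitions can be matched in such a way that matched blocks have the same sum of counts. Make each matched pair a vertex $v$, with the first block as $\out(v)$ and the second as $\inn(v)$. This gives~(iv).

Finally, (iv) implies~(i) by Proposition~\ref{prop:reversal}.
\end{proof}

Together with Remark~\ref{rem:fibre}, the theorem describes every proper tree in an equivalence class. With Lemma~\ref{lem:hessian} it also says what one distribution reveals. The exceptional null set of parameters below does not depend on the competing tree.

\begin{cor}\label{cor:generic}
Let $\theta$ be a generic terminating parameter of a proper staged tree $\T$. Every staged tree whose model contains $p_\theta$ has dimension at least $\dim\T$. Those of dimension $\dim\T$ are exactly the proper trees equivalent to $\T$.
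\end{cor}

The signature also yields coherent priors.

\begin{cor}\label{cor:score}
Consider two equivalent proper staged trees. Choose weights $\alpha(\omega)\ge0$ such that $\alpha_\ell=\sum_\omega\alpha(\omega)a_\ell(\omega)$ is positive and finite for every label of either tree. In each tree, give the stages independent Dirichlet priors with parameters $(\alpha_\ell)_{\ell\in s}$. Then the two trees give the same marginal likelihood to every finite sample of atoms, and they induce the same law of $(p_\theta(\omega))_{\omega\in\Omega}$.
\end{cor}

\begin{proof}
Put $G(\alpha)=\prod_\ell\Gamma(\alpha_\ell)/\prod_s\Gamma(\sum_{\ell\in s}\alpha_\ell)$. This depends on the tree only through its signature. A sample with frequencies $m(\omega)$ has marginal likelihood $G(\alpha+m)/G(\alpha)$. These numbers are the mixed moments of the bounded variables $p_\theta(\omega)$, so they determine their joint law.
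\end{proof}

For square-free trees and constant weights, this is the score equivalence of~\cite{HSS}. For the excursions of a Markov chain it is Sabot's time reversal property of Dirichlet environments, which is proved in~\cite{ST} by a similar comparison of moments.

\subsection{Resizes and Prime Reversals}

A directed graph is \emph{strongly $2$-connected} if it has at least three vertices and is strongly connected after the deletion of any one vertex. Every vertex of such a graph has at least two outgoing and two incoming edges that are not loops.

\begin{mydef}[Prime reversal]
Let $D$ be a strongly $2$-connected circulation graph such that the stages of $D^+$ are among those of $\Sigma$. A \emph{prime reversal} replaces these stages by the stages of $D^-$.
\end{mydef}

The proof below is a directed form of the tight cut decomposition from matching theory~\cite{Lovasz}.

\begin{thm}\label{thm:moves}
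Two proper staged trees are statistically equivalent if and only if their parametrizations are joined by a finite sequence of resizes and prime reversals. Every member of such a sequence is the parametrization of a proper staged tree. No prime reversal applies to the parametrization of a finite tree.
\end{thm}

\begin{proof}
Both operators preserve the signature. So sufficiency and the second claim follow from Theorem~\ref{thm:main}.

For necessity, take the circulation graph $D$ given by that theorem. We pass from the partition of its edges into the blocks $\out(v)$ to the partition into the blocks $\inn(v)$, keeping blocks of size one for the moment. The components of $D$ can be reversed one at a time, so let $D$ be strongly connected.

Suppose that $D$ has at least three vertices and that $D-v$ is not strongly connected. The vertices other than $v$ then split into nonempty sets $X$ and $Y$ with no edge from $Y$ to $X$. Let $C$ be the set of edges with tail in $X\cup\{v\}$ and head in $Y\cup\{v\}$. It is nonempty because $D$ is strongly connected. Define two smaller graphs.
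\begin{itemize}
\item $D_1$ has the vertices $X\cup\{v\}$ and all edges with tail in that set. The heads of the edges in $C$ are moved to $v$.
\item $D_2$ has the vertices $Y\cup\{v\}$ and all edges with head in that set. The tails of the edges in $C$ are moved to $v$.
\end{itemize}
A vertex of $X$ has the same incoming and outgoing edges in $D_1$ as in $D$, and likewise for $Y$ and $D_2$. So~\eqref{eq:kirchhoff} holds at those vertices, and by summation it holds at $v$ too. Reversing $D_1$ replaces $\out(v)$ and the blocks $\out(x)$, $x\in X$, by $C$ and the blocks $\inn(x)$. Reversing $D_2$ then replaces $C$ and the blocks $\out(y)$, $y\in Y$, by $\inn(v)$ and the blocks $\inn(y)$. The composition is the reversal of $D$.

By induction, it remains to treat strongly connected graphs that are strongly $2$-connected or have at most two vertices. The first kind gives a prime reversal, and a graph with one vertex changes nothing. A graph with two vertices has sets of loops $R$ and $R'$, and nonempty sets $P$ and $P'$ of edges in the two directions, with $a_P=a_{P'}$. Its reversal is the \emph{exchange}
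\begin{equation}\label{eq:exchange}
R\cup P,\quad R'\cup P'\qquad\longmapsto\qquad R\cup P',\quad R'\cup P .
\end{equation}
Splitting off $P$ and $P'$ on either side gives the same four blocks $R\cup\{*\}$, $R'\cup\{*'\}$, $P$ and $P'$, where both new labels have count $a_P$. Once blocks of size one are discarded, each of these splittings is a resize or has no effect. This proves necessity.

Finally, suppose that a prime reversal along $D$ applies to a proper tree. Add a vertex with loops for each remaining stage and construct the backward tree of Proposition~\ref{prop:reversal}. The edges of $D$ have nonzero counts, so some round starts at a vertex $v$ of $D$. Every excursion at $v$ is a possible result of this round, and different results lead to different leaves. There are infinitely many such excursions, because $D-v$ is strongly connected and has at least two vertices. So $\Omega$ is infinite.
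\end{proof}

\begin{rem}
We recover the statement of~\cite{GS} that swaps and resizes connect equivalent square-free trees. Such trees are finite, and resizes keep all totals at most one. Each resize is realized on trees by splitting a tree for the merged parametrization. So it suffices to connect two square-free trees with the same parametrization.

Let $s$ be the stage at the root of the second tree. Every path of the first tree meets $s$ exactly once. Unless the root is in $s$, all siblings of a deepest vertex of stage $s$ are in $s$ as well. Interchanging their level with that of their parent is a swap that keeps the parametrization and lowers the number of vertices in $s$. Repeat this until $s$ is at the root, and then proceed in the subtrees.
\end{rem}

To show that prime reversals are needed, we use the following fact. The \emph{gradient} of a function $\varphi$ on the vertices of a graph is the function $e\mapsto\varphi(e^+)-\varphi(e^-)$ on its edges.

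\begin{lem}\label{lem:segment}
Let $v$ be a vertex of a strongly $2$-connected graph $D$. If a function $w\ge0$ on the edges differs from $\one_{\out(v)}$ by a gradient, then $w=(1-\lambda)\one_{\out(v)}+\lambda\one_{\inn(v)}$ for some $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
Let $w-\one_{\out(v)}$ be the gradient of $\varphi$. Then $\varphi$ does not decrease along the edges of the strongly connected graph $D-v$. So it is constant there, and we may take the constant to be zero. The formula follows with $\lambda=\varphi(v)$, and $w\ge0$ forces $0\le\lambda\le1$.
\end{proof}

Let $D$ be strongly $2$-connected, with no loops and at most one edge for each ordered pair of vertices. Fix a vertex $o$. Let $\Omega$ be the set of excursions at $o$, and let $a_e$ count the traversals of $e$. Generating the excursion forwards or backwards gives two equivalent DCEGs, with parametrizations $D^+$ and $D^-$.

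\begin{prop}\label{prop:nonlocal}
For these DCEGs, the parametrization of every equivalent proper staged tree is obtained by splits from $D^+$ or from $D^-$. A parametrization of the first kind has no stage in common with one of the second kind. Hence every sequence of equivalent proper trees that joins the two DCEGs has a step that replaces all stages, and there are at least as many stages as vertices of $D$.
\end{prop}

\begin{proof}
A relation $\sum_ew_ea_e=0$ says that $w$ sums to zero along every closed walk through $o$. This holds exactly when $w$ is a gradient. By Lemma~\ref{lem:segment}, the only edge sets $P$ with $a_P=a_{\out(v)}$ are $\out(v)$ and $\inn(v)$. In particular $D^+$ is reduced.

Merge an equivalent parametrization until it is reduced. By Theorem~\ref{thm:main}, its labels can then be identified with the edges of $D$ and its stages with the vertices, so that counts and totals agree. The stage of $v$ is $\out(v)$ or $\inn(v)$. If it is $\inn(v)$ and there is an edge from $v'$ to $v$, then the stage of $v'$ is $\inn(v')$, because stages are disjoint. By strong connectivity, the reduced parametrization is $D^+$ or $D^-$.

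After splits of $D^+$, the labels of a stage have counts $a_P$ for disjoint nonempty proper subsets $P$ of one set $\out(v)$. After splits of $D^-$, they have counts $a_{P'}$ for such subsets $P'$ of one set $\inn(v')$. Suppose that $a_P=a_{P'}$, and apply Lemma~\ref{lem:segment} to $w=\one_{\out(v)}-\one_P+\one_{P'}$. This vector is integral and is positive on $\out(v)\setminus P$. Since there are no loops, $\lambda=0$ and $P=P'$. A common stage would therefore give two edges from $v$ to $v'$, which is impossible.
\end{proof}

\section{Computing and Analyzing an Equivalence Class}\label{sect:class}

We now show how to find the available moves. By the \emph{reduced parametrizations of a model} we mean those of the proper staged trees that represent it. They are finite in number by Theorem~\ref{thm:main}, and all other parametrizations of such trees arise from them by splits. Each is a competing account of the mechanisms on which one could intervene. If there is only one, Corollary~\ref{cor:generic} shows that a generic distribution identifies these mechanisms among the trees of smallest dimension.

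A \emph{relation} is a vector $w\in\R^L$ with $\sum_\ell w_\ell a_\ell=0$. In a DCEG, $w$ is a relation exactly when the induced edge weights sum to zero along every walk from the root to the sink. Equivalently, these weights are the gradient of a function that takes the same value at the root and the sink. So a basis of the relations can be computed by linear algebra.

\begin{thm}\label{thm:list}
Given a DCEG, the reduced parametrizations of its model can be listed with polynomial delay. In particular, one can decide in polynomial time whether there is only one. The same holds for any proper staged tree that is specified by its stages and a rational basis of its relations.
\end{thm}

\begin{proof}
The relations tell us which merges apply, so we may start from a reduced parametrization. Any other reduced parametrization of the model has the same label counts and totals. The two are therefore $D^+$ and $D^-$ for a circulation graph whose edges are exactly the labels. The decomposition in the proof of Theorem~\ref{thm:moves} preserves the multiset of block sums. No block sum is a label count, so no block of size one arises and every intermediate parametrization is reduced. Hence exchanges~\eqref{eq:exchange} and prime reversals connect the reduced parametrizations.

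It suffices to find all these moves at a given $\Sigma$ in polynomial time. A breadth-first search that stores the parametrizations already found then has polynomial delay.

For a set $J$ of stages, let $W_J$ be the span of their counts. Let $\rho(J)$ be the dimension of the space of relations supported on their labels. The function
\[
f(J)=\dim W_J-\sum_{s\in J}(|s|-1)=|J|-\rho(J)
\]
is submodular. Apply Lemma~\ref{lem:hessian} with $\Sigma'=\Sigma$, and then~$(*)$. This shows that $W_J\cap\ker u$ has dimension at least $\sum_{s\in J}(|s|-1)$. So $f(J)\ge1$ for all nonempty $J$.

\emph{Exchanges.} Let $s$ and $t$ be distinct stages. The counts of each are linearly independent, so $f(\{s,t\})\ge1$ gives $\dim(W_s\cap W_t)\le1$. Hence at most one pair of nonempty sets $P\subseteq s$, $P'\subseteq t$ satisfies $a_P=a_{P'}$. It is found by expanding a generator of the intersection in the two bases.

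\emph{Prime reversals.} Suppose that a prime reversal along $D$ applies, and identify the vertices of $D$ with a set $J$ of stages. Gradients are relations by~\eqref{eq:kirchhoff}, and they form a space of dimension $|J|-1$. So $f(J)=1$, and every relation supported on $J$ is a gradient.

Let $J'\subsetneq J$ with $|J'|\ge2$. A relation supported on $J'$ is the gradient of a function $\varphi$ that is constant along all edges with tail outside $J'$. Such a $\varphi$ is determined by its values on $J'$. Take $v\in J\setminus J'$. A shortest path from $v$ to $J'$ ends at some $x$, and a shortest path from $v$ to $J'\setminus\{x\}$ in $D-x$ ends at some $y\ne x$. Every such $\varphi$ satisfies $\varphi(x)=\varphi(v)=\varphi(y)$. Since constants have zero gradient, $\rho(J')\le|J'|-2$, and so $f(J')\ge2$.

The minimizers of $f$ among the sets that contain two given stages are closed under intersection. It follows that, for any distinct $s,t\in J$, the set $J$ is the smallest minimizer containing $s$ and $t$. Smallest minimizers of a submodular function can be computed in polynomial time~\cite{GLS}. This gives one candidate $J$ for each pair of stages.

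For each candidate $J$ and each $s\in J$, solve the linear program
\[
\text{minimize }\sum_{\ell\in s}w_\ell\quad\text{over all } w\ge0\text{ supported on the labels of }J\text{ with }\sum_\ell w_\ell a_\ell=a_s .
\]
If $J$ carries a prime reversal, then the unique solution is $\one_{\inn(s)}$ by Lemma~\ref{lem:segment}. We accept the candidate if the solutions are the indicator vectors of a partition of the labels of $J$. Every accepted partition has the same totals as $J$, so it gives a reduced parametrization of the model. Every prime reversal is found in this way.
\end{proof}

Two graphs may also be given with no identification of their atoms. The interpolating series of Remark~\ref{rem:fibre} then supplies the missing information.

\begin{cor}\label{cor:decide}
Consider two proper staged trees and reduce their parametrizations by merges. The trees are equivalent under some bijection of their atoms if and only if some bijection of the remaining labels identifies both their interpolating series and their multisets of totals. Here totals are regarded as functions on the monomials of the series. For two DCEGs this condition is decidable.
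\end{cor}

\begin{proof}
Given a bijection of labels, a bijection of atoms that preserves all counts exists exactly when the series agree. The first claim now follows from Theorem~\ref{thm:main}.

For a DCEG, let $A$ be the adjacency matrix weighted by the indeterminates $\theta_\ell$, with the labels deleted by merges set to $1$. No cycle consists of deleted labels only, since otherwise infinitely many atoms would share a monomial. So the series of the reduced parametrization is the root--sink entry of $(\mathrm{Id}-A)^{-1}$, which is a computable rational function. Equality of totals is checked with the relations, and there are finitely many bijections of labels to try.
\end{proof}

We close with three models for an episode of care. A patient is at home (state $0$), in outpatient care (state $1$) or in hospital (state $2$). An atom is the sequence of changes of state from leaving home until the first return.

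In the first model the changes form a Markov chain. By Proposition~\ref{prop:nonlocal} there are exactly two reduced parametrizations, and no sequence of resizes joins them. They make different causal predictions. Let all transition probabilities be $1/2$, and intervene by forcing the label $1\to0$ in the stage that contains it. In the forward tree, the episode still begins with outpatient care with probability $1/2$. In the backward tree, that probability becomes $1/2+1/8+1/32+\dots=2/3$.

In the second model a binary covariate $i$, such as the availability of a bed, is recorded before every change. It is drawn from one stage that is common to all states. The change from state $v$ is then drawn from a stage $(v,i)$. There are seven stages with two labels each. The relations give a weight $\psi_i$ to the covariate label $i$ and the weight $\varphi(v')-\varphi(v)-\psi_i$ to the change from $v$ to $v'$ under $i$. They form a space of dimension four, and together they involve all seven stages.

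Every nonzero relation involves at least four stages. If $\varphi$ is not constant, there are at least two states $v$ whose two destinations have different values of $\varphi$, and each contributes $(v,0)$ and $(v,1)$. If $\varphi$ is constant and $\psi_i\ne0$, the relation involves the covariate stage and the three stages $(v,i)$. So the parametrization is reduced and admits no exchange.

A prime reversal on a set $J$ would need $\rho(J)=|J|-1$, so $|J|$ would be $4$ or $5$. If $|J|=5$, all relations would be supported on five stages, which is false. If $|J|=4$, the three-dimensional space of relations on $J$ would contain a nonzero relation that vanishes on both labels of one stage of $J$. This relation would involve at most three stages, which is also false. So the reduced parametrization is unique. The covariate fixes the direction of the mechanisms, much as a second, nonadjacent parent orients an edge of a BN.

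In the third model the distribution of the covariate may depend on the current state. Each stage $(v,i)$ then merges into the covariate stage of $v$. The result is a Markov chain with doubled edges, and a prime reversal applies again. So the causal conclusion in the second model rests on the hypothesis that the covariate has the same distribution in all states.

\section{Discussion}\label{sect:disc}

For proper staged trees, every change of parametrization within a statistical equivalence class is a time reversal of a finite Markov chain. Resizes arise from chains with two states, and for finite trees these suffice. Infinite trees need strongly $2$-connected chains of every size. Whether any reversal applies depends only on the linear relations among the label counts. This is why the question remains tractable for DCEGs, which have infinitely many atoms.

The results have several limits. We assume complete observation of the path and do not treat hidden events or holding times. A process that never stops is covered only if it is observed up to a stopping time, for instance over one regeneration cycle. Example~\ref{ex:improper} shows that properness cannot simply be dropped. We also do not claim that the intermediate trees in Theorem~\ref{thm:moves}, or the parametrizations listed in Theorem~\ref{thm:list}, can be represented by DCEGs. The tree built in Proposition~\ref{prop:reversal} may consult its entire record.

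This last point leaves a natural question: which reversals of a DCEG can be carried out with finite memory? An answer would show when the assumption of a finite graph identifies a causal direction that the statistical model alone leaves open.

\end{document}
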